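# A Short Proof of the Regret–Estimation Tradeoff in Private Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment should treat its participants well, estimate the treatment effect in each of $M$ subgroups, and protect individual records. The main theorem of Li, Shi and Simchi-Levi (2024) says that the optimal product of regret and mean squared estimation error is of order $M$, with or without differential privacy. We give a short, self-contained proof. For the upper bound, we replace their batched elimination by one stopping rule per subgroup. The law of this rule is an explicit formula, from which both privacy and regret follow. The design has the same rates, needs no knowledge of the gaps or subgroup frequencies, and satisfies pure differential privacy. For the lower bound, we choose the optimal arms by averaging and then compare two instances.

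## 1. Introduction

### 1.1 Background

Consider a clinical trial with two treatments and several types of patients. Once the better treatment for a type is known, every further use of the other one harms a patient. Yet the conditional average treatment effect (CATE) can be measured accurately only if both stay in use. Li, Shi and Simchi-Levi (2024), cited below as LSS, ask two questions about this conflict.

***Question 1:*** *How small can the estimation error be at a given level of regret?*

Later assignments and the published estimates can also reveal a patient's type or outcome.

***Question 2:*** *Does the answer change when both must be kept private?*

Their answer is that regret $R$ permits error of order $M/R$ and no better, and that a private design attains this tradeoff. We reprove both halves. The upper bound is proved for a new, simpler design, so we make no claim about their particular algorithm, DP-ConSE.

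### 1.2 Problem Formulation

There are $n$ units, two arms $\{0,1\}$ and $M$ features $\{1,\dots,M\}$. Unit $t$ has a record $(x_t,r_t(0),r_t(1))$, consisting of a feature and two potential rewards in $[0,1]$. Records are independent, and $\mathbb P(x_t=j)=p_j^t$ may vary with $t$. Given $x_t=j$, the law of $r_t(a)$ depends only on $(j,a)$. The CATE of feature $j$ is
$$\Delta_j=\mathbb E[r_t(1)-r_t(0)\mid x_t=j].$$

In period $t$, a *design* sees $x_t$, chooses $a_t$ and observes $r_t(a_t)$. At the end it outputs estimates $\hat\Delta_1,\dots,\hat\Delta_M$. Let $B_j$ count the units with feature $j$ that receive the worse arm. On an instance $\nu$, the regret and the error are
$$\mathcal R_\nu=\sum_j|\Delta_j|\,\mathbb E B_j,\qquad e_\nu=\max_j\mathbb E(\hat\Delta_j-\Delta_j)^2 .$$

Write $h=\lfloor n/2\rfloor$, $f_j(t)=\sum_{s\le t}p_j^s$, $f_j=f_j(n)$ and $f_{\min}=\min_jf_j$.

**Assumption 1 (seasonal nonstationarity, LSS).** There are constants $C_1,C_2>1$ and $\kappa>0$ such that

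1. $C_1<f_j/f_j(h)<C_2$ for every $j$;
2. $f_{\min}\ge\kappa\log n$.

We take $n$ large enough that $n\ge3$ and $f_{\min}\ge1$. In particular $M\le n$, but $M$ may grow with $n$. The class $\mathcal E_0$ consists of the instances that satisfy Assumption 1 and have gaps of constant order: $|\Delta_j|\ge\Delta_0$ for an arbitrary fixed $\Delta_0\in(0,1/8]$.

**Definition 1.** A design is *$\varepsilon$-private* if, for any two fixed record sequences that differ only at unit $t$, every event determined by $((a_s)_{s\ne t},\hat\Delta)$ has probabilities within a factor $\exp(\varepsilon)$ of each other.

This is pure joint differential privacy. It implies the $(\varepsilon,1/n)$-anticipating privacy of LSS, which concerns only the actions after period $t$ and allows an additive term $1/n$.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $C_1,C_2$. Constants in $O(\cdot)$ may also depend on $\kappa$, $\Delta_0$ and the fixed privacy level $\varepsilon$.

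**Technical Difficulties and Our Contribution**

**1. Hiding when a feature stops exploring.** Arrivals can come in bursts, so each feature needs its own schedule, and that schedule depends on private data. LSS use growing batches, perturb every batch mean and batch length, and add a trial of perturbed length. Our design makes at most one stopping decision per feature. Its estimation sample is drawn by independent coins and does not depend on that decision.

**2. Making regret and error large on the same instance.** A two-point argument may place the large error on the instance with smaller regret. We avoid this by starting from an instance that minimizes the expected number of wrong assignments. An averaging argument shows that this minimum can be taken to be of order at least $M$.

### 1.3 Literature Review

**Adaptive Experiment Design.** Simchi-Levi and Wang (2023) obtained the tradeoff without features. Our two-point comparison follows theirs and that of LSS. Using the first half of the horizon to learn $f_{\min}$ is also an idea of LSS.

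In a later nonparametric study, Li, Shi and Simchi-Levi (2025) handle the same-instance difficulty by a recursive descent, under an assumed floor on regret. Taking a minimizer replaces the descent, and our Lemma 1 proves a floor in the present model. For confidence intervals, Ma, Cai and Wei (2026) also perturb a least-explored direction and use several base instances to secure a regret floor.

**Differentially Private Bandit Learning.** Shariff and Sheffet (2018) brought joint privacy to contextual bandits. DP-ConSE builds on the elimination algorithm of Sajed and Sheffet (2019). Recent regret analyses under joint privacy include Zhou (2026) for linear models and Luu (2026), who treats finitely many private contexts up to logarithmic factors. Our privacy proof uses the billboard argument of Hsu et al. (2014): each action is computed from one privately released object and the unit's own data.

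**Differentially Private Testing and Estimation.** The sparse vector technique (see Dwork and Roth 2014) is used for private stopping by Sajed and Sheffet (2019), Zhang, Mei and Cummings (2022), and Michel, Basu and Kaufmann (2025). Our rule is a two-outcome form of its Gumbel-noise version, studied by Chaturvedi, Nguyen and Nguyen (2022) and Durfee (2023). The closed form behind (2) below is known from that work. The Laplace mechanism is due to Dwork et al. (2006). Clipping a noisy sum divided by a noisy count is standard (see Kulesza, Suresh and Wang 2023). Our contribution is to combine these tools into a short proof.

## 2. A Warm-up: The Lower Bound

The lower bound holds for all designs, including non-private ones that know the feature distributions.

**Theorem 1.** *Fix any feature distributions with $f_{\min}\ge1$. For every design there is an instance $\nu$ with these feature distributions, Bernoulli rewards and all $|\Delta_j|\in[1/8,3/8]$, such that*
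$$e_\nu\,\mathcal R_\nu\ge2^{-15}M.$$

The hard instances are indexed by $\sigma\in\{0,1\}^M$ and $\theta\in[1/8,3/8]^M$. At feature $j$, arm $\sigma_j$ has Bernoulli$(1/2)$ rewards and the other arm has Bernoulli$(\theta_j)$ rewards. Let
$$B^\sigma=\#\{t:a_t\ne\sigma_{x_t}\}$$
be the total number of wrong assignments. A design that guesses $\sigma$ and never explores has zero regret, so $\sigma$ must be chosen against the design. One choice works for all $\theta$.

**Lemma 1.** *For every design there is a $\sigma$ such that $\mathbb E_{\sigma,\theta}B^\sigma\ge M/8$ for all $\theta$.*

Theorem 1 follows by minimizing $\mathbb E_{\sigma,\theta}B^\sigma$ over $\theta$ and perturbing the least-explored feature. Both proofs are in Section 6.1.

## 3. Privacy Is Free: One Stopping Rule per Feature

Fix $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$, and put
$$\ell=\log n,\qquad \eta=\varepsilon/18,\qquad L=\ell/\varepsilon,\qquad \beta(N)=2\sqrt{\ell(N+\ell)}.$$
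Note that $0\le\beta'\le1$ on $[0,\infty)$. The analysis also uses two quantities unknown to the design:
$$T=\max\{f_{\min}^{1-\alpha},L\},\qquad m=\min\{T,f_{\min}\}.$$

Give every unit a fair coin $c_t\in\{0,1\}$ and a uniform variable $u_t\in[0,1]$, and set
$$Y_t=(2c_t-1)(2r_t(c_t)-1)\in[-1,1].$$
Then $\mathbb E[Y_t\mid x_t=j]=\Delta_j$. The variable $Y_t$ is defined for every unit, and it is observed whenever arm $c_t$ is played.

Let $N_{j,t}$ be the number of units $s\le t$ with $x_s=j$, and let $S_{j,t}$ be the sum of their $Y_s$. For $a\in\{0,1\}$ define
$$w_{j,t}(a)=\exp\Big(\eta\big[(2a-1)S_{j,t}-\beta(N_{j,t})\big]\Big),\qquad W_{j,t}=n^2+\sum_{s=1}^t\big(w_{j,s}(0)+w_{j,s}(1)\big).\tag{1}$$

Below, $\xi_j,\xi_j',\xi_j''$ are Laplace variables with density $\frac\eta2\exp(-\eta|x|)$. Every random draw uses fresh randomness.

> **Algorithm 1.** Input: $n,M,\alpha,\varepsilon$. All features start *undecided*.
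>
> For $t=1,\dots,n$:
>
> 1. Observe $x_t$. The unit is *enrolled* if $t>h$ and $u_t\le q_{x_t}$.
> 2. If the unit is enrolled or its feature is undecided, play $c_t$. Otherwise play the arm to which its feature has committed.
> 3. Each undecided feature $j$, whether or not $x_t=j$, *commits* to arm $a\in\{0,1\}$ with probability $w_{j,t}(a)/W_{j,t}$. With the remaining probability it stays undecided.
> 4. If $t=h$, set for all $j$
> $$\tilde N_j=N_{j,h}+\xi_j,\qquad g_j=\max\{\tilde N_j,L\},\qquad \hat T=\max\{\min_i g_i^{1-\alpha},L\},\qquad q_j=\hat T/g_j.$$
>
> At the end, let $I_j$ be the set of enrolled units with feature $j$, and put
> $$U_j=\sum_{t\in I_j}Y_t+\xi_j',\qquad V_j=|I_j|+\xi_j''.$$
> Output $\hat\Delta_j=U_j/V_j$, clipped to $[-1,1]$.

Since $g_j\ge L\ge1$, we have $0<q_j\le1$. The algorithm reads only observed values of $Y_t$, because enrolled units and units of undecided features receive their coin arm.

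**Step 1: Committing to an arm.** Fix the records and the coins $(c_t,u_t)$. This fixes all the weights in (1). An undecided feature stays undecided in period $t$ with probability $W_{j,t-1}/W_{j,t}$. The product of these ratios telescopes, so
$$\mathbb P(j\text{ is undecided after }t)=\frac{n^2}{W_{j,t}},\qquad \mathbb P(j\text{ commits to }a\text{ at }t)=\frac{n^2\,w_{j,t}(a)}{W_{j,t-1}W_{j,t}}.\tag{2}$$
Thus an arm whose weights stay small is rarely chosen, while one large weight makes a decision almost certain.

**Lemma 2.** *If $\Delta_j\ne0$, the expected number of units with feature $j$ that arrive while $j$ is not committed to its better arm is at most $18\ell/\Delta_j^2+108L/|\Delta_j|+5$.*

**Step 2: Enrolling a sample.** Given $\tilde N=(\tilde N_j)_j$, the expected size of $I_j$ is
$$m_j=q_j\,(f_j-f_j(h)).$$
We only need it to have the right order.

**Lemma 3.** *Under Assumption 1(1), with probability at least $1-3/n$, we have $m\lesssim m_j\lesssim T$ for all $j$.*

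**Step 3: Estimating the effects.** Enrollment ignores the commitments, so given $\tilde N$ the estimator is built from sums of independent variables.

**Lemma 4.** *Whenever $m_j>0$,*
$$\mathbb E\big[(\hat\Delta_j-\Delta_j)^2\mid\tilde N\big]\le \frac{16}{m_j}+\frac{48}{(\eta m_j)^2}.$$

These lemmas give the rates. Privacy comes from (2) as well, since one record changes each weight by a factor of at most $\exp(2\eta)$.

**Theorem 2.** *Algorithm 1 is $\varepsilon$-private. Under Assumption 1(1),*
$$\mathcal R_\nu\lesssim\sum_{j:\Delta_j\ne0}\Big(\frac{\log n}{|\Delta_j|}+\frac{\log n}{\varepsilon}+|\Delta_j|\,T\Big),\qquad e_\nu\lesssim\frac1m+\frac1{(\varepsilon m)^2}.\tag{3}$$
*In particular, uniformly over $\nu\in\mathcal E_0$ and $\alpha\in[0,1]$,*
$$\mathcal R_\nu=O\Big(M\max\Big\{f_{\min}^{1-\alpha},\frac{\log n}\varepsilon\Big\}\Big),\qquad e_\nu=O\Big(\frac1{\max\{f_{\min}^{1-\alpha},\,\varepsilon^{-1}\log n\}}\Big),\tag{4}$$
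*and hence $e_\nu\mathcal R_\nu=O(M)$.*

**Remark 1.** The rates (4) are those of Theorems 3 and 4 of LSS. Taking $\varepsilon=1$ gives the non-private rates of their Theorem 2, and also covers every fixed $\varepsilon>1$. As in LSS, $\varepsilon$ is treated as a constant in (4). The bounds (3) show the dependence on it: the constants in (4) are free of $\varepsilon$ whenever $f_{\min}\ge L$ and $\varepsilon\log n\ge1$.

**Table 1.** Comparison with DP-ConSE.

| | DP-ConSE | Algorithm 1 |
|---|---|---|
| Choice of arm | Elimination over growing batches | One stopping rule |
| Schedule | Truncated discrete noise on every length | Explicit law (2) |
| Estimation sample | Trial of perturbed length | Independent enrollment |
| Privacy | $(\varepsilon,1/n)$ | $(\varepsilon,0)$ |
| Regret and error | $O(MT)$ and $O(1/T)$ | $O(MT)$ and $O(1/T)$ |

## 4. Pareto Optimal Curve

Fix feature distributions satisfying Assumption 1. Measure a design by its worst-case regret and worst-case error over the reward laws allowed in $\mathcal E_0$.

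**Definition 2.** An attainable pair of rates $(R,E)$ is *Pareto optimal* if no design attains $(O(R),o(E))$ or $(o(R),O(E))$.

**Theorem 3.** *The following hold with or without the requirement of $\varepsilon$-privacy. Every attainable pair with $RE=O(M)$ is Pareto optimal. For every $R$ between $ML$ and $M\max\{f_{\min},L\}$, the pair $(R,M/R)$ is attainable, and the best error at regret $O(R)$ is $\Theta(M/R)$.*

*Proof.* Improving a pair with $RE=O(M)$ would give a product $o(M)$, contrary to Theorem 1. As $\alpha$ runs over $[0,1]$, the value $MT$ covers the stated range. Theorem 2 therefore attains $(R,M/R)$, and Theorem 1 shows that the error cannot be of smaller order. ∎

This is the curve of Theorem 5 of LSS, over the range covered by their algorithm. It answers Questions 1 and 2.

## 5. Concluding Remarks

The private tradeoff follows from one telescoping product, two Laplace releases and a two-point comparison. The design has one computational cost: it updates every undecided feature in every period, so it takes $O(nM)$ operations. The separate propositions of LSS on unbiasedness and asymptotic normality concern their own estimator and are not treated here.

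## 6. Appendix

We use the following textbook facts (see Lattimore and Szepesvári 2020).

- **Hoeffding's inequality.** A sum of $N\ge1$ independent variables in $[-1,1]$ differs from its mean by more than $y>0$ with probability at most $2\exp(-y^2/(2N))$.
- **Pinsker's inequality.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **The chain rule.** Suppose one Bernoulli reward mean is changed from $p$ to $q$. The KL divergence between the laws of the experiment equals the expected number of pulls of that feature–arm pair under $p$, multiplied by $\mathrm{kl}(p,q)$. Moreover $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

### 6.1 Proofs of Lemma 1 and Theorem 1

All laws here are those of the observed history together with the design's random seed.

**Proof of Lemma 1.** Let $D$ be the number of features that appear. Fix a history and draw $\sigma$ uniformly. The first assignments at these $D$ features are wrong independently with probability $1/2$. So the average of $2^{-B^\sigma}$ over $\sigma$ is at most $(3/4)^D$.

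Let $\mathbb P_\circ$ be the law when all rewards are Bernoulli$(1/2)$. It does not depend on $\sigma$, so some $\sigma$ satisfies
$$\mathbb E_\circ\big[(4/3)^D\,2^{-B^\sigma}\big]\le1 .$$

For every $\theta$ we have $d\mathbb P_{\sigma,\theta}/d\mathbb P_\circ\le2^{B^\sigma}$. Indeed, a correct assignment contributes the factor $1$, and a wrong one contributes $2\theta_j$ or $2(1-\theta_j)$. Hence
$$\mathbb E_{\sigma,\theta}\big[(4/3)^D\,4^{-B^\sigma}\big]\le1.$$
Feature $j$ is absent with probability $\prod_t(1-p_j^t)\le\exp(-f_j)\le\exp(-1)$. Jensen's inequality now gives
$$\mathbb E_{\sigma,\theta}B^\sigma\ge\frac{\log(4/3)}{\log4}\,\mathbb ED\ge\frac{\log(4/3)}{\log 4}\,(1-\exp(-1))\,M\ge\frac M8.\qquad∎$$

**Proof of Theorem 1.** Fix $\sigma$ from Lemma 1 and drop it from the subscripts. The function $\theta\mapsto\mathbb E_\theta B^\sigma$ is a polynomial. Let $\theta$ minimize it on $[1/8,3/8]^M$, with minimum $b\ge M/8$.

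Choose $j$ with $\mathbb E_\theta B_j\le b/M$, and put $\delta=\sqrt{M/(512b)}\le1/8$. Obtain $\theta'$ by moving $\theta_j$ a distance $\delta$ within $[1/8,3/8]$. The chain rule and Pinsker's inequality give
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac bM\cdot10\delta^2<\frac1{50},\qquad\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac1{10}.$$

The two values of $\Delta_j$ are $\delta$ apart, so the squared distances from $\hat\Delta_j$ to them sum to at least $\delta^2/2$. The measure $\min(\mathbb P_\theta,\mathbb P_{\theta'})$ has mass at least $9/10$. Integrating against it gives $e_\theta+e_{\theta'}\ge9\delta^2/20$, so one of the two instances has error at least $\delta^2/5$.

By the minimality of $b$, both instances have regret at least $b/8$. One of them therefore has product at least $\delta^2b/40=M/20480\ge2^{-15}M$. ∎

### 6.2 Proofs of Lemmas 2, 3 and 4

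**Proof of Lemma 2.** Drop the index $j$, and assume $\Delta>0$ by symmetry. Apply Hoeffding's inequality conditionally on the features and take a union bound over $t$. With probability at least $1-2/n$,
$$|S_t-\Delta N_t|\le\beta(N_t)\quad\text{for all }t\le n.$$
Fix records and coins for which this holds.

Then $w_t(0)\le1$ for all $t$. By (2), the probability of ever committing to arm $0$ is at most $\sum_tw_t(0)/n^2\le1/n$.

For arm $1$, the arithmetic–geometric mean inequality gives $2\beta(N)\le\Delta(N+\ell)/2+8\ell/\Delta$. Since $\Delta\le1$,
$$S_t-\beta(N_t)\ge\Delta N_t-2\beta(N_t)\ge\Delta N_t/2-9\ell/\Delta .$$
Let $K=\lceil18\ell/\Delta^2+6\ell/(\eta\Delta)\rceil$. If the feature has a $K$th arrival, in period $t$ say, then $w_t(1)\ge n^3$. By (2), the feature is undecided after that period with probability at most $1/n$.

So the count in the lemma exceeds $K$ with probability at most $4/n$, and it never exceeds $n$. Its mean is at most $K+4$. ∎

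**Proof of Lemma 3.** The count $N_{j,h}$ is a sum of independent indicators with total mean $f_j(h)$. Therefore
$$\mathbb E\exp(N_{j,h})\le\exp(2f_j(h)),\qquad \mathbb E\exp(-N_{j,h})\le\exp(-f_j(h)/2).$$
By Markov's inequality, $N_{j,h}$ lies in $[f_j(h)/2-2\ell,\;2f_j(h)+2\ell]$ except with probability at most $2/n^2$. Also $\mathbb P(|\xi_j|>36L)=1/n^2$. Since $M\le n$ and $\ell\le L$, with probability at least $1-3/n$,
$$f_j(h)/2-38L\le\tilde N_j\le2f_j(h)+38L\quad\text{for all }j.$$

On this event, $(f_j(h)+L)/79\le g_j\le38(f_j(h)+L)$. Assumption 1(1) gives $f_j(h)\asymp f_j\asymp f_j-f_j(h)$, so $g_j\asymp f_j+L$. Since
$$f_{\min}^{1-\alpha}\le(f_{\min}+L)^{1-\alpha}\le f_{\min}^{1-\alpha}+L,$$
it follows that $\hat T\asymp T$. Thus $m_j\asymp Tf_j/(f_j+L)$. This last quantity is at most $T$, and it is at least $Tf_j/(f_j+T)\ge m/2$. ∎

**Proof of Lemma 4.** Condition on $\tilde N$, which is independent of the second-half records and coins. Drop the index $j$ from $U,V,\Delta,\hat\Delta$. The clipped ratio $\hat\Delta$ minimizes $|U-yV|$ over $y\in[-1,1]$, so
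$$|V|\,|\hat\Delta-\Delta|\le|U-\hat\Delta V|+|U-\Delta V|\le2|U-\Delta V|.$$
As $m_j\le|V|+|V-m_j|$ and $|\hat\Delta-\Delta|\le2$, we get
$$m_j|\hat\Delta-\Delta|\le2|U-\Delta V|+2|V-m_j|.\tag{5}$$

Both
$$U-\Delta V=\sum_{t>h}\mathbf 1\{t\in I_j\}(Y_t-\Delta)+\xi_j'-\Delta\xi_j''$$
and $V-m_j$ are sums of independent centered variables. In each sum, unit $t$ contributes variance at most $q_jp_j^t$. Each Laplace variable has variance $2/\eta^2$. The two second moments are therefore at most $m_j+4/\eta^2$ and $m_j+2/\eta^2$. Squaring (5) gives
$$m_j^2\,\mathbb E\big[(\hat\Delta-\Delta)^2\mid\tilde N\big]\le8\,(2m_j+6/\eta^2).\qquad∎$$

### 6.3 Proof of Theorem 2

**Privacy.** Fix all the coins $(c_s,u_s)$ and two record sequences that differ only at unit $t$. Let $Z$ consist of the outcomes of the $M$ stopping rules (a period and an arm, or "never"), the vector $\tilde N$, and the vector $(U_j,V_j)_j$. The density of $Z$ is a product of three factors, which we compare at a fixed value of $Z$.

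1. *The stopping rules.* They are independent across features, and at most two features are affected. If $x_t$ is unchanged, each $S_{j,s}$ moves by at most $2$ and $N_{j,s}$ does not move. Otherwise $S_{j,s}$ and $\beta(N_{j,s})$ each move by at most $1$. In both cases every $w$, and hence every $W$, changes by a factor of at most $\exp(2\eta)$. Each probability in (2) contains at most three such terms. The two features together contribute at most $\exp(12\eta)$.
2. *The counts.* The vector $(N_{j,h})_j$ moves by at most $2$ in the $1$-norm. The Laplace density of $\tilde N$ changes by a factor of at most $\exp(2\eta)$.
3. *The final sums, given $\tilde N$.* The rates $q_j$ are now fixed, so the enrollment of every other unit is unchanged. The vector of sums and counts moves by at most $4$ in the $1$-norm, which contributes at most $\exp(4\eta)$.

The density ratio is thus at most $\exp(18\eta)=\exp(\varepsilon)$. The estimates are functions of $Z$, and each action $a_s$ is a function of $(Z,x_s,c_s,u_s)$. So $((a_s)_{s\ne t},\hat\Delta)$ is the same function of $Z$ under both sequences. Averaging over the coins proves $\varepsilon$-privacy.

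**Regret.** A unit can receive the worse arm only if it is counted in Lemma 2 or is enrolled. By Lemma 3 and $m_j\le n$,
$$\mathbb E|I_j|=\mathbb Em_j\lesssim T+3\lesssim T.$$
Add the two counts, multiply by $|\Delta_j|$ and sum over $j$. This gives the first bound in (3).

**Error.** The event of Lemma 3 is determined by $\tilde N$. On it, Lemma 4 bounds the conditional error by a constant times $1/m+1/(\varepsilon m)^2$. The squared error never exceeds $4$, so the complementary event contributes at most $12/n\le12/m$. This gives the second bound in (3).

**The rates on $\mathcal E_0$.** Here $\Delta_0\le|\Delta_j|\le1$ and $\log n\le L\le T$, so the regret is $O(MT)$. Also $T\le\max\{f_{\min},L\}$ and $f_{\min}\ge\kappa\varepsilon L$, so $m\ge\min\{1,\kappa\varepsilon\}\,T$. Since $T\ge1$, the error is $O(1/T)$. This proves (4). ∎
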